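\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{Robust removal of defective eigenvalues of $\Delta$-Hermitian and Hamiltonian matrices from the axis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The structured perturbations that remove a defective eigenvalue of a $\Delta$-Hermitian matrix from the real axis may form a cusp that generic perturbation theory does not see. We measure this set, for a fixed matrix and perturbations of norm at most $t\to0$. For arbitrary Jordan sizes and signs, we find the order of the radius of the largest ball of perturbations that leave at most $r$ of the perturbed eigenvalues real. For every feasible $r$ it is $t$ or $t^{1+1/w}$, with an explicit even integer $w$. When complete removal is possible, we give sharp bounds on the fractional orders of the removed eigenvalues. Under an additional condition, which holds if all Jordan blocks have odd size, we also find the order of the probability that a random perturbation achieves complete removal. The results carry over to imaginary eigenvalues of Hamiltonian matrices.
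\end{abstract}

\section{Introduction}
Passivity and several robustness properties of a linear system are certified by the absence of imaginary eigenvalues of a Hamiltonian matrix \cite{Ala,Bye,Gri}. When the certificate fails, one looks for a small Hamiltonian perturbation that removes these eigenvalues from the axis. After multiplication by $-\imath$, this is a problem about the real eigenvalues of a $\Delta$-Hermitian matrix $C$.

It is known when removal is possible. Each Jordan block of a real eigenvalue carries a sign. The least number of eigenvalues that remain real under arbitrarily small structured perturbations is the modulus of the sum of the signs of the blocks of odd size \cite[Chapter 9]{GLR}. Removing perturbations are constructed in \cite{Ala}, and the motion of imaginary eigenvalues is analysed in \cite{MX08,MX24}. For the Jordan structures that small perturbations can produce, see \cite{SS}. Xu \cite{Xu}, building on \cite{Lid,MBO,Xu23}, gives structured expansions of the eigenvalues and invariant subspaces of $C+tD$ under the generic assumption that certain matrices $W_1,\ldots,W_m$ are invertible.

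These two lines of work leave a gap. In \cite[Section 3.2]{Xu} the blocks of different sizes separate, and each size keeps its own indefinite inner product. Signs can then cancel only between blocks of equal size. For instance, an eigenvalue with two blocks of sizes $1$ and $3$ and opposite signs can be removed from the axis, yet every generic direction $D$ leaves at least two real eigenvalues. The removing perturbations form a cusp along the directions excluded in \cite{Xu}. We ask how wide this cusp is, which fractional orders occur in it, and what its volume is. To our knowledge these questions have not been considered. The answers are as follows.
\begin{enumerate}
\item Among the perturbations of norm at most $t$ that leave at most $r$ real eigenvalues, the largest ball has radius of order $t$ or $t^{1+1/w}$, provided $r$ is feasible. The even integer $w$ is read off from the signs (Theorem~\ref{thm:ball}). Thus a removable eigenvalue can always be removed with a safety margin of order at least $t^{3/2}$, however long its Jordan chains are.
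\item For complete removal, Lidskii's orders $t^{1/\rho}$ are replaced by those of a modified list of block sizes, in which certain pairs of odd sizes $a<b$ become $a+1$ and $b-1$. The new orders bound the partial products of the eigenvalue displacements for every removing perturbation, and one ray attains all the bounds (Theorem~\ref{thm:ord}).
\item A random perturbation removes a removable eigenvalue with probability of order $t^\theta$, for an explicit rational $\theta$ (Theorem~\ref{thm:vol}). Here we assume that, for each block of even size, the signs of the smaller odd blocks add up to zero. The first two results need no such assumption.
\end{enumerate}
As in \cite{Ala,GLR}, we follow the inertia of a Hermitian matrix function along the real axis. The main step is to compare it at the two points $\pm t^{1/k}$. This forces $W_k$ to have small eigenvalues at specified positions. For the volume we combine these constraints, for all $k$, in one Gelfand--Tsetlin pattern.

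Section~\ref{sec2} contains the reduction to a matrix function and the known facts that we use. Section~\ref{sec3} treats $\Delta$-Hermitian matrices, Section~\ref{sec4} treats Hamiltonian matrices, and Section~\ref{sec5} concludes.

We write $B^\ast$ for the conjugate transpose, $\|B\|$ for the spectral norm, and $\imath=\sqrt{-1}$. The number of positive eigenvalues of a Hermitian matrix $B$ is $i_+(B)$. Eigenvalues and zeros are counted with multiplicity. The parameter $t>0$ is sufficiently small, and
\[
\tau_k=t^{1/k},\qquad \tau_\infty=1.
\]
We write $f\lesssim h$ or $f=O(h)$ if $|f|$ is at most a constant times $h$, and $f\asymp h$ if $f\lesssim h\lesssim f$. Constants may depend on the unperturbed problem, but not on $t$, on the perturbation, or on the spectral variable.

\section{Preliminaries}\label{sec2}
Let $\Delta$ be Hermitian and invertible. A matrix $C$ is \emph{$\Delta$-Hermitian} if $\Delta C$ is Hermitian. Fix such a matrix and a real eigenvalue $\alpha$, with Jordan blocks of sizes $\rho_1\le\cdots\le\rho_g=m$. Put $p=\sum_j\rho_j$. Let $N_\rho$ be the upper triangular nilpotent Jordan block of order $\rho$, and let $\Gamma_\rho$ have ones on the antidiagonal and zeros elsewhere.

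\begin{proposition}[{\cite[Theorem 5.1.1]{GLR}}]\label{pro:can}
There are signs $\sigma_j=\pm1$ and an invertible matrix $U=[\,U_T\ \ U_C\,]$ such that $U^{-1}CU=\diag(C_T,C_C)$ and $U^\ast\Delta U=\diag(\Delta_T,\Delta_C)$, where $\alpha$ is not an eigenvalue of $C_C$ and
\[
C_T=\alpha I_p+\diag(N_{\rho_1},\ldots,N_{\rho_g}),\qquad
\Delta_T=\diag(\sigma_1\Gamma_{\rho_1},\ldots,\sigma_g\Gamma_{\rho_g}).
\]
\end{proposition}

Perturbations are taken from a real linear space $\cE$ of $\Delta$-Hermitian matrices such that
\begin{equation}\label{onto}
E\mapsto U_T^\ast\Delta EU_T\quad\text{maps $\cE$ onto the Hermitian $p\times p$ matrices.}
\end{equation}
The main example is the space of all complex $\Delta$-Hermitian matrices.

Fix $0<\lambda_0\le1$ such that $C$ has no other eigenvalue within distance $\lambda_0$ of $\alpha$, and let $\mathbb D=\{|\lambda|\le\lambda_0\}$. For small $E$, the matrix $C+E$ has $p$ eigenvalues $\alpha+\lambda_i(E)$ in $\alpha+\mathbb D$. We order them so that $|\lambda_1|\ge\cdots\ge|\lambda_p|$, and denote by $\nu(E)$ the number of real ones.

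Let $u_{j1},\ldots,u_{j\rho_j}$ be the columns of $U_T$ that belong to block $j$. Define
\begin{gather*}
v_j(\lambda)=\sum_{i=1}^{\rho_j}\lambda^{i-1}u_{ji},\qquad V(\lambda)=[\,v_1(\lambda)\ \ldots\ v_g(\lambda)\,],\\
A(\lambda)=\diag(\sigma_1\lambda^{\rho_1},\ldots,\sigma_g\lambda^{\rho_g}),\qquad
F_E(\lambda)=-V(\bar\lambda)^\ast\Delta E\,V(\lambda).
\end{gather*}
The following reduction is standard. We include the proof to fix the normalization.

\begin{lemma}\label{lem:red}
For small $E$ there is a $g\times g$ matrix function $L_E$, analytic on $\mathbb D$ and Hermitian for real $\lambda$, such that on $\mathbb D$
\[
L_E(\lambda)=A(\lambda)+F_E(\lambda)+O(\|E\|^2),\qquad
|\det L_E(\lambda)|\asymp\prod_{i=1}^p|\lambda-\lambda_i(E)|.
\]
If $L_E$ is invertible at the real points $x<y$, then at least $|i_+(L_E(y))-i_+(L_E(x))|$ of the $\lambda_i(E)$ lie in $(x,y)$.
\end{lemma}
\begin{proof}
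Obtain $\wt U(\lambda)$ from $U$ by replacing each $u_{j1}$ with $v_j(\lambda)$ and moving these columns to the front. Then $\det\wt U(\lambda)=\pm\det U$. We have $((\alpha+\lambda)I-C)v_j(\lambda)=\lambda^{\rho_j}u_{j\rho_j}$. The vector $\Delta u_{j\rho_j}$ is orthogonal to every column of $U$ except $u_{j1}$, and $u_{j1}^\ast\Delta u_{j\rho_j}=\sigma_j$. With the Hermitian symmetry this gives
\[
\wt U(\bar\lambda)^\ast\Delta((\alpha+\lambda)I-C)\wt U(\lambda)=\diag(A(\lambda),R(\lambda)).
\]
Comparing determinants shows that $R$ is invertible on $\mathbb D$. Replace $C$ by $C+E$ on the left, and let $L_E$ be the Schur complement of the $(2,2)$ block. Both formulas follow. Across a real zero of $\det L_E$, the number $i_+$ changes by at most the nullity, which is at most the multiplicity of the zero.
\end{proof}

For $\|E\|\le t$ put $W=F_E(0)/t$. This is a bounded Hermitian matrix. Let $W_k$ and $A_k(\lambda)$ be the trailing principal submatrices of $W$ and $A(\lambda)$ on the indices $j$ with $\rho_j\ge k$, and let $g_k$ be their order. For $E=tD$, the $W_k$ are the matrices of \cite[Section 3.2]{Xu}, up to signs of rows and the ordering of blocks of equal size. Let $\Sigma_k$ be the diagonal matrix of order $g_k$ with entry $\sigma_j$ where $\rho_j=k$ and entry $0$ where $\rho_j>k$.

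\begin{lemma}\label{lem:scale}
Let $\|E\|\le t$, $1\le k\le m$, and $\lambda=\tau_kz$ with $z$ real and $1\le|z|\le2$. Let $L'$ and $A'$ be the principal submatrices of $L_E(\lambda)$ and $A(\lambda)$ on the indices with $\rho_j<k$. Then $L'$ and $A'$ have the same inertia, $|\det L'|\asymp|\det A'|$, and the Schur complement of $L'$ in $L_E(\lambda)$ is
\[
t\,\bigl(W_k+z^k\Sigma_k+O(\tau_k)\bigr).
\]
\end{lemma}
\begin{proof}
The diagonal entries of $A'$ have modulus at least $t/\tau_k$, and $L'=A'+O(t)$. This proves the first two claims and gives $\|(L')^{-1}\|\lesssim\tau_k/t$. The off-diagonal blocks are $O(t)$, so they contribute $O(t\tau_k)$ to the Schur complement. In the trailing block we use $A_k(\lambda)=tz^k\Sigma_k+O(t\tau_k)$, $F_E(\lambda)=tW+O(t\tau_k)$ and $t^2\le t\tau_k$.
\end{proof}

For a Hermitian $g\times g$ matrix and $i,j\ge1$ with $i+j-1\le g$, let $x_{ij}$ be the $i$th largest eigenvalue of its trailing principal submatrix of order $i+j-1$. It is also the $j$th smallest. The array $(x_{ij})$ is the \emph{Gelfand--Tsetlin pattern} of the matrix. Cauchy's interlacing theorem says that
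\begin{equation}\label{inter}
x_{i+1,j}\le x_{ij}\le x_{i,j+1}.
\end{equation}

\begin{proposition}[see \cite{Bar}]\label{pro:gt}
The image of Lebesgue measure on the Hermitian matrices under the map to $(x_{ij})$ has density $c_g\prod_{i<j}(\mu_i-\mu_j)$ on the cone \eqref{inter}. Here $\mu_i=x_{i,g+1-i}$ and $c_g$ is a constant. In particular, the density is bounded on bounded sets.
\end{proposition}

\section{Removing real eigenvalues of $\Delta$-Hermitian matrices}\label{sec3}
Let $s_k^\pm$ be the number of blocks of size $k$ and sign $\pm1$, and let $s_k=s_k^++s_k^-$. Put
\[
\delta_k=\begin{cases}s_k^+-s_k^-,&k\text{ odd},\\0,&k\text{ even},\end{cases}
\qquad d_k=\sum_{j\le k}\delta_j,\qquad d_0=0.
\]
We study the sets
\[
\cR_r(t)=\{E\in\cE:\ \|E\|\le t,\ \nu(E)\le r\}.
\]

We first construct the perturbations that give the lower bounds. A \emph{pairing} is a set of disjoint pairs of blocks, each pair consisting of two blocks of odd sizes and opposite signs. A pair $(i,j)$ with sizes $a=\rho_i<b=\rho_j$ is an \emph{arc}, with \emph{left end} $i$ and \emph{right end} $j$. It \emph{passes over} $k$ if $a<k<b$.

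Given a pairing, let $M(\lambda)=A(\lambda)+tF(\lambda)$ be the direct sum, placed on the corresponding indices, of the matrices
\[
\sigma_j(\lambda^{\rho_j}+t),\qquad
\sigma_i\begin{bmatrix}\lambda^a&t\\t&-\lambda^a\end{bmatrix},\qquad
\sigma_i\begin{bmatrix}\lambda^a&t\\t&-\lambda^b-t\lambda-t\lambda^{b-a-1}\end{bmatrix}.
\]
The first is used for an unpaired block $j$, the second for a pair $(i,j)$ of equal size $a$, and the third for an arc $(i,j)$. Up to sign, the determinants are
\begin{equation}\label{dets}
\lambda^{\rho_j}+t,\qquad\lambda^{2a}+t^2,\qquad(\lambda^{a+1}+t)(\lambda^{b-1}+t).
\end{equation}
Hence $\det M$ has one real zero for each unpaired odd block, and no other real zeros. The matrix $F$ is symmetric with real coefficients, its off-diagonal entries are constant, and $\deg F_{jj}<\rho_j$. By \eqref{onto} there is a $D\in\cE$ with $F_D=F$.

Let $w\in\{2,4,\ldots,\infty\}$ be such that $a+1\ge w$ for every arc, and put $\ell=\max(|\lambda|,\tau_w)$. We attach a weight $y_j=y_j(\lambda,t)$ to each block. If $j$ is not an end of an arc, let $y_j=|\lambda|^{\rho_j}+t$. For an arc $(i,j)$ with sizes $a<b$, let
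\[
y_i=\ell h^{a-1},\qquad y_j=\frac{h^2}{\ell}\,(|\lambda|^{b-1}+t),\qquad\text{where } h=\max(|\lambda|,\tau_{a+1})\ge\ell .
\]
On $\mathbb D$, every weight satisfies
\begin{equation}\label{y1}
y_j\ge|\lambda|^{\rho_j},\qquad y_j\ge t\ell.
\end{equation}
The weight of a right end is also at least $t\tau_{a+1}^2/\ell$. So if $i$ and $j$ are right ends of arcs whose smaller sizes are $a$ and $a'$, then
\begin{equation}\label{y2}
\sqrt{y_iy_j}\ge t\,\tau_{\max(a,a')+1}.
\end{equation}

\begin{lemma}\label{lem:rob}
There is a $c_0>0$ with the following property. If $G$ is analytic on $\mathbb D$ and $|G_{ij}|\le c_0\sqrt{y_iy_j}$ there, then the zeros $\wt\zeta$ of $\det(M+G)$ in $\mathbb D$ can be matched with the zeros $\zeta$ of $\det M$ so that $|\wt\zeta|\asymp|\zeta|$, and $|\operatorname{Im}\wt\zeta|\asymp|\zeta|$ whenever $\zeta$ is not real.
\end{lemma}
\begin{proof}
By \eqref{dets}, each $\zeta$ equals $\omega\tau_k$ with $k\le m$ and $\omega$ in a fixed finite subset of the unit circle. Fix $\eta>0$ so small that, for small $t$, the discs $|\lambda-\zeta|\le2\eta|\zeta|$ about distinct zeros are disjoint, lie in $\mathbb D\setminus\{0\}$, and miss the real axis if $\zeta$ is not real. Let $\Omega$ be $\mathbb D$ without the discs $|\lambda-\zeta|<\eta|\zeta|$. On $\Omega$,
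\[
|\det M(\lambda)|\asymp\prod_\zeta(|\lambda|+|\zeta|)\asymp y_1\cdots y_g,
\]
since the two weights of an arc have product $h^{a+1}(|\lambda|^{b-1}+t)$. This product is at least $t^2$. Together with \eqref{y1}, it follows that $|M_{ij}|\lesssim\sqrt{y_iy_j}$ for all $i,j$.

Let $Y=\diag(y_j^{-1/2})$. Then $YMY$ is bounded, and its determinant is bounded away from zero on $\Omega$. Its inverse is therefore bounded on $\Omega$. For small $c_0$, the matrix $M+sG$ is invertible on $\Omega$ for $0\le s\le1$. By the argument principle, the number of zeros of its determinant in each removed disc does not depend on $s$.
\end{proof}

\subsection{The largest ball}
For even $w\ge0$ define
\[
\nu_w=\sum_{k<w}|\delta_k|+\Bigl|\sum_{k>w}\delta_k\Bigr|,\qquad\nu_\infty=\sum_k|\delta_k|.
\]
Then $\nu_0\le\nu_2\le\cdots$, and $\nu_w=\nu_\infty$ for $w\ge m-1$. Let $\beta_r(t)$ be the supremum of the radii of the balls of $\cE$ contained in $\cR_r(t)$. Part (a) below is known \cite[Chapter 9]{GLR}.

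\begin{theorem}\label{thm:ball}
For arbitrary block sizes and signs, the following hold.
\begin{enumerate}
\item[(a)] If $r<\nu_0$, then $\cR_r(t)$ is empty.
\item[(b)] If $\nu_{w-2}\le r<\nu_w$ for an even $w\ge2$, then $\beta_r(t)\asymp t^{1+1/w}$.
\item[(c)] If $r\ge\nu_\infty$, then $\beta_r(t)\asymp t$.
\end{enumerate}
In (b) and (c), balls of the optimal order can be centred on one fixed ray.
\end{theorem}
\begin{proof}
Let $\|E\|\le t$ and $\phi(x)=i_+(L_E(x))-i_+(L_E(-x))$. The matrices $L_E(\pm\lambda_0)$ have the inertia of $A(\pm\lambda_0)$. So $\phi(\lambda_0)=d_m$, and Lemma~\ref{lem:red} gives (a).

We next prove the upper bound in (b), where necessarily $w<m$. Let $K$ exceed the constant of the $O$-term in Lemma~\ref{lem:scale}. Suppose that
\begin{equation}\label{gap}
W_k+\Sigma_k\text{ has no eigenvalue in }[-K\tau_w,K\tau_w],\qquad k=2,4,\ldots,w.
\end{equation}
For these $k$, both Schur complements at $\pm\tau_k$ are invertible and have the inertia of $W_k+\Sigma_k$, because $k$ is even. Only the blocks of size less than $k$ contribute to $\phi(\tau_k)$, and so $\phi(\tau_k)=d_k$.

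Divide $(-\lambda_0,\lambda_0)$ at the points $\pm\tau_2,\pm\tau_4,\ldots,\pm\tau_w$. Lemma~\ref{lem:red} gives
\[
\nu(E)\ge|d_2|+|d_4-d_2|+\cdots+|d_w-d_{w-2}|+|d_m-d_w|=\nu_w>r.
\]
Hence \eqref{gap} fails at every point of $\cR_r(t)$.

Choose $E_\ast\in\cE$ with $F_{E_\ast}(0)=I$. A ball with centre $E_0$ and radius $\beta$ contains $E_0+sE_\ast$ for $|s|<\beta/\|E_\ast\|$. Along this segment all eigenvalues of $W_k+\Sigma_k$ are translated by $s/t$. The values of $s$ for which \eqref{gap} fails therefore lie in at most $gw/2$ intervals of length $2Kt\tau_w$. If the ball lies in $\cR_r(t)$, then $\beta\lesssim t\tau_w$. The upper bound in (c) is trivial.

For the lower bound in (b), form as many pairs as possible within each odd size $k<w-2$. Then form as many pairs as possible among all odd blocks of size at least $w-1$. This leaves $\nu_{w-2}$ odd blocks unpaired, and every arc has $a+1\ge w$. In (c), pair only blocks of equal size, leaving $\nu_\infty$ odd blocks unpaired, and take $w=\infty$. Let $D$ belong to this pairing, and let
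\begin{equation}\label{ball}
E=tD+E',\qquad\|E'\|\le c\,t\tau_w.
\end{equation}
Then $L_E-M=O(ct\tau_w)+O(t^2)$, whereas every weight is at least $t\tau_w$. For a small fixed $c$, Lemma~\ref{lem:rob} gives $\nu(E)\le r$. The ball \eqref{ball} lies in $\|E\|\le(\|D\|+1)t$, and rescaling $t$ completes the proof.
\end{proof}

\begin{remark}
Suppose that $E=tD$ with $D$ fixed, and that all $W_k$ are invertible, as in \cite{Xu}. There is then a $z\in[1,2]$ for which all $W_k+z^k\Sigma_k$ are invertible. Using the points $\pm\tau_kz$ in the count above gives $\nu(tD)\ge\nu_\infty$. Thus part (b) covers exactly the range between the true minimum $\nu_0$ and the generic minimum $\nu_\infty$.
\end{remark}

The exponent in Theorem~\ref{thm:ball} never exceeds $3/2$. The opposite task, keeping all eigenvalues real, behaves differently. The thinness of such stability regions is familiar, see \cite{BO,Zno}. We record the exponent for comparison.

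\begin{proposition}\label{pro:real}
Let $\cE$ consist of all $\Delta$-Hermitian matrices. The largest ball in the set $\{E:\|E\|\le t,\ \nu(E)=p\}$ has radius of order $t^{\max(1,m/2)}$.
\end{proposition}
\begin{proof}
The power sums $f_k(E)=\sum_i\lambda_i(E)^k$ are real analytic near $0$ and vanish at $0$. If all $\lambda_i$ are real, then $f_2(E)=O(t)$ gives $\lambda_i=O(t^{1/2})$, and so $f_m(E)=O(t^{m/2})$. The differential of $f_m$ at $0$ is
\[
E\mapsto m\tr\bigl((C_T-\alpha I)^{m-1}\Delta_TU_T^\ast\Delta EU_T\bigr),
\]
which is not zero. Hence $f_m$ varies by at least a constant times $\beta$ on a ball of radius $\beta$ near $0$. With $\beta\le t$, this gives the upper bound.

For $N=N_\rho$ with $\rho\ge2$ and a small real $\kappa\ne0$, the matrix $B_\rho=N+N^T+\kappa(N^T)^2$ has simple, real, nonzero eigenvalues. Indeed, $N+N^T$ has simple real eigenvalues. It is singular only for odd $\rho$, and then its null vector $x=(1,0,-1,0,\ldots)^T$ satisfies $x^T(N^T)^2x\ne0$.

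In Proposition~\ref{pro:can}, replace each $N=N_{\rho_j}$ with $\rho_j\ge2$ by $N+\xi^2N^T+\kappa\xi^3(N^T)^2$, where $\xi=c_jt^{1/2}$. This real Toeplitz matrix is $\Gamma_{\rho_j}$-Hermitian. It is similar to $\xi B_{\rho_j}$ through $\diag(1,\xi,\ldots,\xi^{\rho_j-1})$. Choose the $c_j>0$ so that the spectra are disjoint, and add $jt$ to block $j$ if $\rho_j=1$. The total perturbation is $O(t)$.

Surround the new eigenvalues by disjoint discs, of radius $\asymp t$ for the blocks of size one and $\asymp t^{1/2}$ for the others. On their boundaries the resolvent is $O(t^{-\max(1,m/2)})$. A further structured perturbation of norm at most $ct^{\max(1,m/2)}$, with $c$ small, leaves exactly one eigenvalue in each disc. By symmetry that eigenvalue is real.
\end{proof}

\subsection{Fractional orders of the removed eigenvalues}
For the rest of the section we assume $\nu_0=0$, so that complete removal is possible. Define
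\begin{equation}\label{defe}
e_k=|d_k|\quad(k\text{ even}),\qquad
e_k=\max\Bigl\{0,\frac{e_{k-1}+e_{k+1}-s_k}2\Bigr\}\quad(k\text{ odd}).
\end{equation}
From $|x|+|y|=\max(|x+y|,|x-y|)$ and $|\delta_k|\le s_k$ we obtain, for odd $k$,
\begin{equation}\label{eodd}
e_k=\max\{0,\ d_{k-1}-s_k^-,\ -d_{k-1}-s_k^+\}.
\end{equation}

We construct a \emph{standard pairing} by running through $k=1,3,5,\ldots$ with a queue of unpaired blocks. At step $k$, first pair blocks of size $k$ with blocks of opposite sign in the queue, oldest first, as long as possible. Then pair the remaining blocks of size $k$ with each other as long as possible. Append the rest to the queue.

By induction, the queue before step $k$ consists of $|d_{k-1}|$ blocks, all with the sign of $d_{k-1}$. By \eqref{eodd}, exactly $e_k$ of them survive the step. Since $d_m=0$, all odd blocks are paired in the end. The construction has the following properties.
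\begin{enumerate}
\item[(P1)] For every $k$, exactly $e_k$ arcs pass over $k$.
\item[(P2)] No two arcs have sizes $a<b$ and $a'<b'$ with $a<a'$ and $b'<b$.
\item[(P3)] If $k$ is odd and $e_k>0$, then every block of size $k$ is an end of an arc.
\end{enumerate}

Put $\wh\rho_j=\rho_j+1$ for left ends, $\wh\rho_j=\rho_j-1$ for right ends, and $\wh\rho_j=\rho_j$ otherwise. By (P1),
\begin{equation}\label{minsum}
\sum_j\min(\wh\rho_j,k)=\sum_j\min(\rho_j,k)+e_k.
\end{equation}
Taking second differences shows that the number of $j$ with $\wh\rho_j=k$ is
\[
\wh s_k=s_k-e_{k-1}+2e_k-e_{k+1}.
\]
Let $k_1\ge\cdots\ge k_p$ be the list in which each $k$ occurs $k\wh s_k$ times.

Finally, let $p_k^\pm$ and $q_k^\pm$ be the numbers of positive and negative diagonal entries of $A_k(\pm1)$. Put $P_k=\min(p_k^+,p_k^-)$ and $Q_k=\min(q_k^+,q_k^-)$. Since $d_m=0$,
\begin{equation}\label{pq}
p_k^+-p_k^-=q_k^--q_k^+=-d_{k-1},\qquad P_k+Q_k+|d_{k-1}|=g_k.
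\end{equation}

\begin{lemma}\label{lem:small}
There is a constant $K$ such that, for $E\in\cR_0(t)$, $1\le k\le m$ and $1\le z\le2$, the matrix $W_k+z^k\Sigma_k$ has at least $e_k$ eigenvalues in $[-K\tau_k,K\tau_k]$. If $k$ is even, it has at most $P_k$ eigenvalues above this interval and at most $Q_k$ below it.
\end{lemma}
\begin{proof}
The inertia of $L_E$ is constant on $[-\lambda_0,\lambda_0]$. It equals that of $A(1)$, and also that of $A(-1)$. By Lemma~\ref{lem:scale}, the Schur complement at $\pm\tau_kz$ therefore has the inertia of $A_k(\pm1)$. By Weyl's inequalities, $W_k+(\pm z)^k\Sigma_k$ has at most $p_k^\pm$ eigenvalues above $K\tau_k$ and at most $q_k^\pm$ below $-K\tau_k$. For even $k$ the two matrices coincide, and \eqref{pq} gives the claims.

For odd $k$ they differ by $2z^k\Sigma_k$. So $W_k+z^k\Sigma_k$ also has at most $p_k^-+s_k^+$ eigenvalues above the interval and at most $q_k^-+s_k^-$ below it. The number inside is thus at least each of
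\[
g_k-(p_k^-+s_k^+)-q_k^+=-d_{k-1}-s_k^+,\qquad g_k-p_k^+-(q_k^-+s_k^-)=d_{k-1}-s_k^-.
\]
Now use \eqref{eodd}.
\end{proof}

\begin{theorem}\label{thm:ord}
Suppose $\nu_0=0$.
\begin{enumerate}
\item[(a)] Every $E\in\cR_0(t)$ satisfies
\[
|\lambda_1(E)\cdots\lambda_l(E)|\lesssim t^{1/k_1+\cdots+1/k_l},\qquad l=1,\ldots,p.
\]
\item[(b)] There is a $D\in\cE$ such that $|\operatorname{Im}\lambda_i(tD)|\asymp|\lambda_i(tD)|\asymp t^{1/k_i}$ for $i=1,\ldots,p$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $l$ and put $k=k_l$. Lemmas~\ref{lem:scale} and~\ref{lem:small} and \eqref{minsum} give, for $1\le z\le2$,
\[
|\det L_E(\tau_kz)|\lesssim\tau_k^{\sum_{\rho_j<k}\rho_j}\;t^{g_k}\,\tau_k^{e_k}
=\tau_k^{\sum_j\min(\wh\rho_j,k)}=\prod_{i=1}^p\max(\tau_k,\tau_{k_i}).
\]
Choose $z\in[1,2]$ at distance at least $1/(4p)$ from all $\lambda_i/\tau_k$. Then $|\tau_kz-\lambda_i|\asymp\max(\tau_k,|\lambda_i|)$. By Lemma~\ref{lem:red},
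\[
|\lambda_1\cdots\lambda_l|\,\tau_k^{p-l}\le\prod_i\max(\tau_k,|\lambda_i|)\lesssim\tau_{k_1}\cdots\tau_{k_l}\,\tau_k^{p-l}.
\]
This is (a). For (b), let $D$ belong to the standard pairing. By \eqref{dets}, the zeros of $\det M$ are nonreal and have moduli $\tau_{k_1},\ldots,\tau_{k_p}$. Apply Lemma~\ref{lem:rob} with $w=2$ and $G=L_{tD}-M=O(t^2)$.
\end{proof}

\begin{remark}
For unrestricted perturbations, (a) holds with $s_k$ in place of $\wh s_k$. That bound is the Newton diagram envelope of \cite{MBO}. It does not involve the signs, and Theorem~\ref{thm:ord} improves it for removing perturbations whenever some $\delta_k\ne0$. Shifts of block sizes by one also occur in the Kazhdan--Lusztig map for complex classical groups, see \cite{Yun}, where no reality condition is imposed.
\end{remark}

\subsection{The probability of removal}
Let $\pi(t)$ be the probability that $\nu(E)=0$ when $E$ is uniformly distributed in the ball $\|E\|\le t$ of $\cE$.

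\begin{theorem}\label{thm:vol}
Suppose that $\nu_0=0$ and that
\begin{equation}\label{hyp}
s_kd_k=0\quad\text{for every even }k.
\end{equation}
Then, with $e_k$ as in \eqref{defe},
\[
\pi(t)\asymp t^\theta,\qquad\theta=\sum_{k=2,4,\ldots}\frac{e_k^2-e_{k-1}^2}{k}.
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} The distribution of $W$ does not depend on $t$. By \eqref{onto} it has bounded support and bounded density. By Proposition~\ref{pro:gt}, the same holds for the Gelfand--Tsetlin pattern $(x_{ij})$ of $W$.

Let $\nu(E)=0$, and let $k$ be even with $e_k>0$. Then $\Sigma_k=0$ by \eqref{hyp}. Consider the square
\[
\mathcal S_k=\{(i,j):\ P_k<i\le P_k+e_k,\ \ Q_k<j\le Q_k+e_k\}.
\]
It lies in the index set of the pattern, since $P_k+Q_k+e_k=g_k$ and $e_k\le g-g_k$. The corner $x_{P_k+1,Q_k+e_k}$ is the $(P_k+1)$st largest eigenvalue of $W_k$. The corner $x_{P_k+e_k,Q_k+1}$ is its $(Q_k+1)$st smallest. By Lemma~\ref{lem:small} and \eqref{inter},
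\[
-K\tau_k\le x_{P_k+e_k,Q_k+1}\le x_{ij}\le x_{P_k+1,Q_k+e_k}\le K\tau_k,\qquad(i,j)\in\mathcal S_k.
\]

The squares may overlap. Let $\mathcal S_k'$ be the part of $\mathcal S_k$ outside the quadrant $\{i>P_{k-1},\ j>Q_{k-1}\}$. The sequences $P_k$ and $Q_k$ are nonincreasing, so this quadrant contains every $\mathcal S_{k'}$ with $k'<k$. The sets $\mathcal S'_k$ are therefore disjoint.

By \eqref{pq}, $2P_j=p_j^++p_j^--|d_{j-1}|$ for every $j$, and likewise for $Q_j$. Each block of the odd size $k-1$ adds one to $p^++p^-$ and one to $q^++q^-$. Hence
\[
P_{k-1}-P_k=Q_{k-1}-Q_k=\tfrac12(s_{k-1}-e_{k-2}+e_k).
\]
By \eqref{defe}, the quadrant meets $\mathcal S_k$ in a square of side $e_{k-1}$. So $\mathcal S_k'$ has $e_k^2-e_{k-1}^2$ elements. (If $e_k=0$, then $e_{k-1}=0$ by (P1).) Since the density of the pattern is bounded,
\[
\pi(t)\lesssim\prod_{k\text{ even}}\tau_k^{\,e_k^2-e_{k-1}^2}=t^\theta.
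\]

\emph{Lower bound.} We use the standard pairing, with its $M$, $F$ and $D$, and the weights for $w=2$. Write $j'$ for the partner of $j$, with $j'=j$ if $j$ is unpaired. The matrix $W^0=F(0)$ has entries $\pm1$ at the positions $(j,j')$ and zeros elsewhere.

Let $\mathcal X$ be the algebra of complex $g\times g$ matrices $X$ with $X_{ij}=0$ whenever $\rho_i<\rho_j$. Since $(W^0X)_{ij}=\pm X_{i'j}$, the map
\begin{equation}\label{tan}
X\mapsto X^\ast W^0+W^0X
\end{equation}
sends $\mathcal X$ onto the Hermitian matrices that vanish on
\[
\mathcal N=\{(i,j):\ \rho_{i'}<\rho_j,\ \ \rho_{j'}<\rho_i\}.
\]

We determine $\mathcal N$. Let $(i,j)\in\mathcal N$. Adding the two inequalities shows that one index, say $j$, is the right end of an arc. If its sizes are $a<b$, then $a<\rho_i$ and $\rho_{i'}<b$. By (P2), $i$ is not a left end. If $\rho_i=\rho_{i'}$, then the arc passes over $\rho_i$. This contradicts (P3) when $\rho_i$ is odd and \eqref{hyp} when it is even. So $i$ is the right end of an arc with sizes $a'<b'$, where $a<b'$ and $a'<b$.

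Put $k(i,j)=\max(a,a')+1$. This number is even. Both arcs pass over it, and they do not both pass over $k(i,j)-1$. Conversely, any ordered pair of arcs with these properties for an even $k$ gives an element of $\mathcal N$ with $k(i,j)=k$. Every arc over $k-1$ also passes over $k$. By (P1), exactly $e_k^2-e_{k-1}^2$ elements of $\mathcal N$ have $k(i,j)=k$.

Let $\mathcal Z$ be the space of Hermitian matrices supported on $\mathcal N$. Let $\mathcal X_0\subset\mathcal X$ be a real complement of the kernel of \eqref{tan}. The map
\[
\Phi(X,Z)=(I+X)^\ast(W^0+Z)(I+X),\qquad X\in\mathcal X_0,\quad Z\in\mathcal Z,
\]
into the Hermitian matrices does not depend on $t$, and its differential at $(0,0)$ is invertible. For a small fixed $c>0$, let $\mathcal G_t$ be the image of the set
\[
\|X\|\le c,\qquad|Z_{ij}|\le c\,\tau_{k(i,j)}\quad\text{for }(i,j)\in\mathcal N.
\]
Each ordered pair in $\mathcal N$ accounts for one real coordinate of $Z$. Hence $\mathcal G_t$ has volume $\asymp t^\theta$.

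Let $\Psi$ be a linear right inverse of the map $E\mapsto F_E(0)$ on $\cE$. Consider
\begin{equation}\label{good}
E=t\bigl(D+\Psi(W-W^0)+E''\bigr),\qquad W\in\mathcal G_t,\quad E''\in\cE,\quad F_{E''}(0)=0,\quad\|E''\|\le c.
\end{equation}
These matrices fill a fraction $\asymp t^\theta$ of the ball of radius $(\|D\|+1)t$. It remains to show that $\nu(E)=0$ for each of them.

The constants in the following $O$-terms do not depend on $c$. We have $E/t-D=O(c)$, and so
\[
L_E(\lambda)=A(\lambda)+tW+t(F(\lambda)-F(0))+O(ct|\lambda|)+O(t^2).
\]
Write $W=\Phi(X,Z)$ and $S=(I+X)^{-1}$. Then $S\in\mathcal X$, $S-I=O(c)$, and
\[
S^\ast L_ES-M=(S^\ast AS-A)+tZ+O(ct|\lambda|)+O(t^2).
\]
Because $S\in\mathcal X$, the $(i,j)$ entry of $S^\ast AS-A$ involves only powers $\lambda^{\rho_l}$ with $\rho_l\ge\max(\rho_i,\rho_j)$, and their coefficients are $O(c)$. By \eqref{y1} and \eqref{y2}, the $(i,j)$ entry of the right-hand side is $O(c+t^{1/2})\sqrt{y_iy_j}$. For small $c$, Lemma~\ref{lem:rob} shows that $\det L_E$ has no real zero in $\mathbb D$.
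\end{proof}

\section{Removing imaginary eigenvalues of Hamiltonian matrices}\label{sec4}
Let $J=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$. A matrix $H$ is \emph{Hamiltonian} if $JH$ is Hermitian. For Hamiltonian $H$ and $T$ we put $\Delta=-\imath J$, $C=-\imath H$ and $E=-\imath T$, as in \cite{Xu}. An imaginary eigenvalue $\imath\alpha$ of $H$ becomes the real eigenvalue $\alpha$ of $C$, and Section~\ref{sec3} applies to it.

\subsection{Clearing the whole axis}
We now treat all imaginary eigenvalues together. Define
\[
\dist(H)=\min_{\omega\in\mathbb R}\sigma_{\min}(H-\imath\omega I),
\]
where $\sigma_{\min}$ is the smallest singular value. This is the distance from $H$ to the matrices with an imaginary eigenvalue. It is attained by a complex Hamiltonian perturbation, because the Hermitian matrix $J(H-\imath\omega I)$ can be made singular by a Hermitian change of norm $\sigma_{\min}$.

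\begin{theorem}\label{thm:ham}
Let $H$ be Hamiltonian with at least one imaginary eigenvalue, and suppose $\nu_0=0$ at each of them. Let $T$ range over the complex Hamiltonian matrices.
\begin{enumerate}
\item[(a)] Let $a$ be the smallest odd integer such that $\delta_a\ne0$ at some imaginary eigenvalue, with $a=\infty$ if there is none. Then
\[
\max_{\|T\|\le t}\dist(H+T)\asymp t^{1+1/(a+1)}.
\]
\item[(b)] Suppose that \eqref{hyp} holds at each imaginary eigenvalue, and let $\Theta$ be the sum of their exponents $\theta$. If $T$ is uniformly distributed in $\|T\|\le t$, the probability that $H+T$ has no imaginary eigenvalue is $\asymp t^\Theta$.
\end{enumerate}
If $H$ is real and nonsingular, both statements also hold with $T$ restricted to real Hamiltonian matrices. In that case $\Theta$ is the sum over the eigenvalues $\imath\alpha$ with $\alpha>0$.
\end{theorem}
\begin{proof}
The root subspaces of distinct eigenvalues are linearly independent. So the matrices in \eqref{onto} can be prescribed at all imaginary eigenvalues simultaneously. The other eigenvalues of $H$ stay off the axis for small $t$.

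(a) We have $\dist(H+T)\le t$. At every imaginary eigenvalue, the open ball of radius $\dist(H+T)$ about $-\imath T$ therefore lies in $\cR_0(2t)$. If $a$ is finite, then $\nu_{a-1}=0<\nu_{a+1}$ at some eigenvalue, and Theorem~\ref{thm:ball}(b) gives the upper bound. For the lower bound, pair all odd blocks at each eigenvalue, using only pairs of equal size below size $a$. Choose one $D$ that belongs to all these pairings. Then \eqref{ball}, with $w=a+1$, is a ball on which no eigenvalue is imaginary.

(b) The matrices $W$ of the different eigenvalues have a bounded joint density. Hence the upper bounds in the proof of Theorem~\ref{thm:vol} multiply. For the lower bound, use \eqref{good} with a common $D$, the product of the sets $\mathcal G_t$, and a right inverse of the joint map to the matrices $F_E(0)$.

Now let $H$ be real and nonsingular. Let $U_+$ collect the matrices $U_T$ for all $\alpha>0$. Then $[\,U_+\ \ \overline{U}_+\,]$ has full column rank. Given a Hermitian $B_0$, choose a Hermitian $B$ with $U_+^\ast BU_+=B_0$ and $\overline U_+^{\,\ast}B\overline U_+=\overline B_0$. The real symmetric matrix $(B+\overline B)/2$ also satisfies the first equation. So \eqref{onto} holds for real Hamiltonian perturbations, simultaneously at all $\alpha>0$. The spectrum of a real matrix is symmetric about the real axis, and (b) follows as before.

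For (a), conjugation sends the eigenvalue $\imath\alpha$ to $-\imath\alpha$ and $\sigma_j$ to $(-1)^{\rho_j}\sigma_j$. So $a$ is determined by the eigenvalues with $\alpha>0$. Choose $D$ for these, with $\imath D$ real. The estimate for \eqref{ball} holds for every complex $\Delta$-Hermitian $E'$, and conjugation transfers it to $-\imath\alpha$. This gives the lower bound. The upper bound follows from the complex case.
\end{proof}

In particular, under the assumptions of Theorem~\ref{thm:ham}(a), a small margin $\beta$ can always be achieved by a perturbation of norm $O(\beta^{2/3})$. This order is necessary exactly when $\delta_1\neq0$ at some imaginary eigenvalue.

\subsection{Special cases}
If all blocks have even size, as in \cite{MX24} and \cite[Section 4.3]{Xu}, then all $\delta_k$ vanish. In that case $\beta_0(t)\asymp t$, $\theta=0$, and Lidskii's orders are unchanged. There is no cusp.

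Suppose next that there are exactly two blocks, with odd sizes $a<b$ and opposite signs. Then $e_k=1$ for $a<k<b$, and $e_k=0$ otherwise. Hence
\[
\beta_0(t)\asymp t^{(a+2)/(a+1)},\qquad\pi(t)\asymp t^{1/(a+1)}.
\]
Neither exponent depends on $b$. A removing perturbation moves every eigenvalue by $O(t^{1/(b-1)})$, so the usual order $t^{1/b}$ cannot occur.

Finally, four blocks of sizes $1,3,5,7$ show how the answers depend on the arrangement of the signs:
\[
\begin{array}{c|cccc}
\text{signs}&\beta_0(t)&\beta_2(t)&\wh\rho_j&\pi(t)\\\hline
+,+,-,-&t^{3/2}&t^{5/4}&2,4,4,6&t^{5/4}\\
+,-,+,-&t^{3/2}&t^{7/6}&2,2,6,6&t^{2/3}
\end{array}
\]
In both rows $\nu_0=0$, while every generic direction leaves at least four eigenvalues on the axis.

\section{Conclusions}\label{sec5}
Signs of Jordan blocks of different odd sizes can cancel only near perturbation directions for which some $W_k$ is singular. For every Jordan structure and every choice of signs, we have determined how robust this cancellation can be. When it removes the eigenvalue completely, we have also determined the extremal fractional orders.

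The probability of removal has been determined only under \eqref{hyp}. Without that condition, Lemma~\ref{lem:small} constrains the whole pencil $W_k+z^k\Sigma_k$, and we do not know the exact exponent. Real perturbations of the eigenvalue zero of a real Hamiltonian matrix do not satisfy \eqref{onto} and are not covered.

\end{document}
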